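# Minimax Bias of Covariate-Based Subsampling in Longitudinal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling methods for longitudinal data select whole subjects and give each one a single nonnegative weight. With independent responses, a suitable sampling scheme makes the weighted fit exactly unbiased for the full-data fit. This paper determines how far the bias can be reduced when each subject has at least two measurements. Suppose that there are $d$ coefficients, the covariance matrix is known, and $r$ subjects are chosen and weighted using only the covariates. For fixed $\epsilon>0$ and large $d$, the minimax relative bias over all data sets has order $d/r$ when $Cd\le r\le(1-\epsilon)d^2/2$, and it is zero when $r\ge(1+\epsilon)d^2/2$. The minimax relative mean squared error of an average of $K$ fits has order $d/(rK)+d^2/r^2$ in the first range and $d/(rK)$ in the second. With at least three measurements and $d-1\le r\le(d-1)^2/32$, the lower bound on the bias extends to joint maximum likelihood under compound symmetry, and to the A-optimal probabilities evaluated at the full-data estimate. On the data constructed for this extension, if $r=o(d^2)$, no such scheme has both a relative squared error of order $d/r$ and normal limits for all contrasts centered at the full-data estimate.

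**Keywords:** Bias; Lower bound; Model averaging; Optimal subsampling; Volume sampling

## 1 Introduction

Many longitudinal studies follow so many subjects that fitting a model to all of them is costly. One remedy is to fit a weighted subsample, and to average several such fits when more accuracy is needed. Averaging reduces variance only, so the bias of a single fit limits what this remedy can achieve.

For independent responses, common sampling probabilities are based on leverage scores (Ma et al, 2015) or on A-optimality (Wang et al, 2018), and the resulting estimators are biased. With $d$ coefficients and $r$ observations, Niu et al (2026) showed that a particular approximate leverage scheme can have squared bias of order $d^2/r^2$. In misspecified regression, a bias of this kind obstructs normal inference once $d$ exceeds the square root of the sample size (Chang et al, 2023). However, a better scheme can remove the bias. Niu et al (2025, 2026) reduced it by adjusting the weights. Volume sampling is exactly unbiased for every response vector with only $d$ observations (Dereziński and Warmuth, 2017), and a variant also has relative mean squared error $O(d/r)$ once $r$ exceeds a multiple of $d\log d$ (Dereziński et al, 2022).

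Wang et al (2023) developed optimal subsampling for the balanced longitudinal model

$$y_i=X_i\beta+\varepsilon_i,\qquad i=1,\dots,m. \tag{1}$$

Here $y_i$ holds the $n$ measurements on subject $i$, $X_i$ is an $n\times d$ matrix with first column $\mathbf 1$, and the $\varepsilon_i$ are independent $\mathcal N(0,V)$ vectors. Their covariance matrix is compound symmetric,

$$V=\sigma^2\{(1-\rho)I+\rho\mathbf 1\mathbf 1'\},\qquad \xi=(\sigma^2,\rho)',\qquad -1/(n-1)<\rho<1. \tag{2}$$

For fixed $d$, they proved that the subsample estimator is asymptotically normal about the full-data maximum likelihood estimator (MLE), and they minimized its asymptotic mean squared error. Related methods exist for marginal models (Han and Fu, 2023) and quantile regression (Li et al, 2026). Huang et al (2020) constructed coresets for panel regression.

We ask how much the estimator of Wang et al (2023) can gain from a better way of choosing and weighting subjects. For schemes based on the covariates, we show that no choice of probabilities, dependence between draws or adjusted weights brings the worst-case bias below order $d/r$ until $r$ is close to $d^2/2$. This differs from the bound of Niu et al (2026) in holding for all schemes, and we prove matching upper bounds. We also show that a change of scheme cannot extend the centered normal approximation to $r=o(d^2)$ while keeping the usual error rate.

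Section 2 defines the schemes and the error criteria. Section 3 states the theorems. Section 4 constructs the data behind the lower bounds, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Weighted estimators in longitudinal models

Let $\mathrm p_i(\theta)$ be the log-likelihood of subject $i$, where $\theta=(\beta',\xi')'$. A subsample estimator maximizes $\sum_iw_i\mathrm p_i(\theta)$. We call $w\in[0,\infty)^m$ *admissible* if it has at most $r$ nonzero entries and $\sum_iw_iX_i'X_i$ is nonsingular. An *$r$-scheme* is any probability distribution on admissible vectors. We do not require $\mathbb Ew_i=1$.

Wang et al (2023) draw $r$ subjects with replacement using probabilities $\eta_i$, and each draw of subject $i$ adds $1/(r\eta_i)$ to $w_i$. This is an $r$-scheme if singular samples are redrawn. Besides uniform and leverage-based probabilities, they use gradient-based probabilities $\eta_i\propto\|\dot{\mathrm p}_i\|$ and A-optimal probabilities $\eta_i\propto\|(\sum_j\ddot{\mathrm p}_j)^{-1}\dot{\mathrm p}_i\|$. Dots denote derivatives in $\theta$, which we always evaluate at the full-data MLE.

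Suppose first that $V$ is known, and put $Z_i=V^{-1/2}X_i$ and $z_i=V^{-1/2}y_i$. Define $A_i=Z_i'Z_i$, $A=\sum_iA_i$ and $M_w=\sum_iw_iA_i$. The two estimators and the residual sum of squares are

$$\hat\beta=A^{-1}\sum_iZ_i'z_i,\qquad \tilde\beta=M_w^{-1}\sum_iw_iZ_i'z_i,\qquad S=\sum_i\|z_i-Z_i\hat\beta\|^2. \tag{3}$$

For fixed data, $\tilde\beta$ lies in the convex hull of finitely many exact fits to $d$ rows (Ben-Tal and Teboulle, 1990), so all its moments exist.

We measure error by $\|x\|_A^2=x'Ax$. Thus $\|\tilde\beta-\hat\beta\|_A^2$ is twice the full-data log-likelihood lost by using $\tilde\beta$. Let $\bar\beta_K$ be the average of $K$ independent copies of $\tilde\beta$. The minimax relative bias and mean squared error are

$$\mathcal B(r)=\sup_{\mathcal X}\inf_{\nu}\sup_{\mathcal Y}\frac{\|\mathbb E_\nu\tilde\beta-\hat\beta\|_A}{S^{1/2}},\qquad
\mathcal R(r,K)=\sup_{\mathcal X}\inf_{\nu}\sup_{\mathcal Y}\frac{\mathbb E_\nu\|\bar\beta_K-\hat\beta\|_A^2}{S}.$$

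Here $\mathcal X$ ranges over full-rank covariates with an intercept and any number of subjects, $\nu$ over $r$-schemes, and $\mathcal Y$ over responses with $S>0$. The scheme may therefore depend on the covariates and on $V$ in any way, but not on the responses.

Throughout, $c$ and $C$ denote positive absolute constants. The operator, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $e_j$ is a coordinate vector.

## 3 Limits of subsampling algorithms for longitudinal models

We first determine the order of both quantities.

**Theorem 1** *Let $n\ge2$, and let $V$ be any known positive definite matrix. Let $0<\epsilon\le1/2$, $d\ge16/\epsilon$ and $K\ge1$.*

*(a) If $Cd\le r\le(1-\epsilon)d^2/2$, then*

$$c\,\epsilon^6\frac dr\le\mathcal B(r)\le C\frac dr,\qquad
c\Big(\frac d{rK}+\epsilon^{12}\frac{d^2}{r^2}\Big)\le\mathcal R(r,K)\le C\Big(\frac d{rK}+\frac{d^2}{r^2}\Big).$$

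*(b) If $r\ge(1+\epsilon)d^2/2$, then*

$$\mathcal B(r)=0,\qquad \frac d{rK}\le\mathcal R(r,K)\le\frac{32}{\epsilon^2}\frac d{rK}.$$

**Remark 1:** For $n=1$, the volume sampling results cited above give $\mathcal B(r)=0$ for $r\ge d$ and $\mathcal R(r,K)=O\{d/(rK)\}$ for $r\ge Cd\log d$. A second measurement per subject is thus enough to create the term $d^2/r^2$. In range (a) with $\epsilon$ fixed, averaging more than about $r/d$ fits does not improve the minimax rate.

We next let $\xi$ be estimated along with $\beta$. Let $\gamma$ be the vector of the $p=d-1$ slopes, with full-data MLE $\hat\gamma$ and subsample estimator $\tilde\gamma$. In the next two results, $A$ is the within-subject cross-product matrix of the slope covariates and $S$ is the within-subject residual sum of squares. For a nonzero $u\in\mathbb R^p$, define the relative loss and the standardized error of a contrast by

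$$\ell=\frac{\|\tilde\gamma-\hat\gamma\|_A^2}{S},\qquad t_u=\frac{u'(\tilde\gamma-\hat\gamma)}{(S\,u'A^{-1}u)^{1/2}}.$$

**Theorem 2** *Consider joint maximum likelihood under (1) and (2), with $n\ge3$ and $p\le r\le p^2/32$. There is a finite family of data sets $\{\mathcal D^u:u\in\mathcal U\}$, with $\mathcal U\subset\mathbb R^p$ and $m$ as large as desired, whose members share their covariates and their full-data MLE. They also share their uniform, leverage-based, gradient-based and A-optimal probabilities. Every $r$-scheme that is the same for all members has the following properties.*

*(a) On some $\mathcal D^u$, $\ \|\mathbb E\tilde\gamma-\hat\gamma\|_A\ge pS^{1/2}/(1440\,r)$.*

*(b) For each $\Lambda>0$ there is a $u\in\mathcal U$ such that, on $\mathcal D^u$,*

$$P\Big(t_u>-\frac p{2880\,r}\Big)\le17\,P\Big(\ell>\frac{\Lambda p}r\Big)+\frac{C\Lambda r}{p^2}.$$

*(c) Keep the covariates, and generate the responses from (1) and (2) independently of the weights. For every $K$, the average $\bar\gamma_K$ of $K$ subsample estimators satisfies*

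$$\mathbb E\|\bar\gamma_K-\gamma\|_A^2\ge(1+c\,p^2/r^2)\,\mathbb E\|\hat\gamma-\gamma\|_A^2.$$

The theorem covers every scheme built from the covariates, the full-data MLE and the four sets of probabilities. Part (c) shows that the bias costs efficiency even when the model is correct. Part (b) shows that, for an accurate scheme, the bias shifts the bulk of the distribution.

**Corollary 1** *In Theorem 2, let $p\to\infty$ with $p\le r=o(p^2)$. Suppose that $\ell=O_P(p/r)$ uniformly over the family. Then, along some sequence of data sets $\mathcal D^u$,*

$$P\{u'(\tilde\gamma-\hat\gamma)<0\}\to1.$$

*Hence no positive scaling of $u'(\tilde\gamma-\hat\gamma)$, random or not, converges in law to $\mathcal N(0,1)$. The condition on $\ell$ holds for sampling with replacement if $r/(p\log p)\to\infty$ and $\eta_i\ge\alpha/m$ for a fixed $\alpha>0$.*

**Remark 2:** The last condition holds when any of the four sets of probabilities is mixed with the uniform distribution, as in equation (11) of Wang et al (2023). Corollary 1 does not contradict their Theorem 1, in which $d$ is fixed. It limits how far that theorem can be extended.

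## 4 Least favorable data and analysis

The lower bounds come from inequalities that hold for every admissible $w$, and this is why they apply to all schemes. We give two examples in the form (3), with two rows per subject. Appendices C and E convert them into data for model (1).

**Example 1.** Let the dimension be $p$, with $p\le r\le p^2/32$. Let $k$ be the smallest perfect square that is at least $8r/p$, and put $g=\lfloor p/(2k)\rfloor$. Then

$$9\le k\le16r/p\le p/2,\qquad g\ge p/(4k),\qquad gk^2\ge2r. \tag{4}$$

Choose disjoint sets $E_1,F_1,\dots,E_g,F_g$ of $k$ coordinates each, and let $E=\bigcup_tE_t$. Let $\mathcal U$ consist of the vectors $u$ that equal $\pm1$ on $E$, vanish elsewhere, and satisfy $|\sum_{j\in E_t}u_j|=\sqrt k$ for every $t$. This set is nonempty because $k$ and $\sqrt k$ have the same parity.

For $a,b\in\mathbb R^p$, a subject of type $(a,b)$ has

$$Z=\begin{pmatrix}(2a+b)'/\sqrt2\\ \sqrt{3/2}\;b'\end{pmatrix},\qquad z=\begin{pmatrix}0\\ \sqrt{2/3}\;a'u\end{pmatrix}.$$

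Thus $Z'Z=2aa'+2bb'+ab'+ba'$ and $Z'z=(a'u)b$. For any $L\ge1$, take $L$ copies of the following collection.

1. **Pair subjects:** one of type $(e_j,e_l)$ for each $t$, $j\in E_t$ and $l\in F_t$.
2. **Hub subjects:** one of type $(\mathbf 1_{E_t},-\mathbf 1_{F_t})$ for each $t$, where $\mathbf 1_{E_t}$ and $\mathbf 1_{F_t}$ are indicator vectors.
3. **Filler subjects:** $k$ of type $(e_j,0)$ for each unused coordinate $j$.

The hubs cancel the scores of the pair subjects, so $\hat\beta=0$ for every $u$. The matrix $A$ is block diagonal. It equals $2L(kI+\mathbf 1\mathbf 1')$ on each $E_t$ and $F_t$, and $2Lk$ on each unused coordinate. Consequently,

$$2LkI\preceq A\preceq4LkI,\qquad S=\tfrac23Lgk(k+1),\qquad (S\,u'A^{-1}u)^{1/2}\le g\sqrt{\tfrac{k(k+1)}3}\le\frac{10gr}p. \tag{5}$$

When multiplying by a matrix indexed by $E$, we identify $u$ with its restriction to $E$.

**Proposition 1** *In Example 1, for every admissible $w$ there is a matrix $B_w$, indexed by $E\times E$, such that the $E$-coordinates of $\tilde\beta-\hat\beta$ equal $-B_wu$ for all $u\in\mathcal U$. It satisfies $\operatorname{tr}B_w\ge g/144$.*

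Example 1 does not reach $r$ near $d^2/2$. The next example does, by using almost all pairs of coordinates.

**Example 2.** Number the coordinates $0,1,\dots,p$, where $p=d-1$, and put $f=e_1+\dots+e_p$. The subjects have the following rank-two matrices $A_i$.

1. **Hub:** $(e_0+f)(e_0+f)'+e_0e_0'$.
2. **Spoke $j$,** for $1\le j\le p$: $(e_0-e_j)(e_0-e_j)'+e_0e_0'$.
3. **Pair $\{j,l\}$,** for $1\le j<l\le p$: $(e_j-e_l)(e_j-e_l)'+(e_je_j'+e_le_l')/9$.

Their sum is diagonal, with $A_{00}=2(p+1)$ and $A_{jj}=2+10(p-1)/9$ for $j\ge1$.

Any vector $x$ in the range of $A_i$ equals $Z_i'z_i$ for a response with $\|z_i\|^2=x'A_i^+x$, where $A_i^+$ is the Moore–Penrose inverse. We define $d$ sets of responses in this way, taking $z_i=0$ for subjects that are not mentioned.

- In set $0$, $Z_i'z_i=2e_0$ for the hub and all spokes. Each has $\|z_i\|^2=4$.
- In set $j\ge1$, $Z_i'z_i=2e_j$ for spoke $j$, with $\|z_i\|^2=8$. Also $Z_i'z_i=(10/9)e_j$ for each pair containing $j$, with $\|z_i\|^2=(10/9)(100/19)$.

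In set $j\ge0$ we have $\hat\beta=e_j$ and $S\le\sum_i\|z_i\|^2\le6A_{jj}$. Let $G_j(w)$ be the $j$th coordinate of $\tilde\beta-\hat\beta$ in set $j$.

**Proposition 2** *In Example 2, let $0<\epsilon\le1/2$, $d\ge16/\epsilon$ and $r\le(1-\epsilon)d^2/2$. Put $\tau=\epsilon^2/4000$ and $\kappa=\tau^2/2400$. Every admissible $w$ satisfies*

$$\frac{5p}\kappa G_0(w)+\sum_{j=1}^pG_j(w)\ge\frac\tau2.$$

In the proof, the first term penalizes differences between the spoke weights and the hub weight. When these differences are small, the sum detects the omitted pair subjects.

## 5 Discussion

We have determined the minimax order of the bias of covariate-based subsampling of subjects, and shown that it drops to zero near $r=d^2/2$. The obstruction is that all measurements on a subject share one weight. If $V$ is known and the rows of $Z_i$ may be weighted separately, volume sampling of those rows is unbiased and involves at most $d$ subjects. Analytic bias corrections also lie outside our class of estimators.

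Some restriction on the use of the responses is necessary. For known $V$, choose at most $d$ subjects whose $A_i$ have a nonsingular sum. By Carathéodory's theorem, their total score at $\hat\beta$ is cancelled by a nonnegative combination of at most $d$ other scores, and then $\tilde\beta=\hat\beta$. Hanneke et al (2025) obtained this bound of $2d$ for $n=1$. Theorem 2 allows the response dependence in the exact A-optimal probabilities, but it does not cover their approximation from a pilot sample.

The upper bounds assume a known $V$, and they prove the existence of schemes without giving fast algorithms. We have not optimized the constants or the powers of $\epsilon$, and we have not determined the order of the bias in the window $r=\{1+o(1)\}d^2/2$.

## Appendix A Proof of Proposition 1

The matrix $M_w$ is block diagonal, so consider one block $E_t\cup F_t$. Add up the weights of the copies of each type. Let $h$ be the hub weight, $W$ the $k\times k$ matrix of pair weights, and $\phi_t$ the fraction of zero entries in $W$. The blocks of $M_w$ and of $\sum_iw_iZ_i'z_i$ are

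$$\begin{pmatrix}2P&N\\N'&2Q\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0\\N'u_{E_t}\end{pmatrix},$$

where

$$P=\operatorname{diag}(W\mathbf 1)+h\mathbf 1\mathbf 1',\qquad Q=\operatorname{diag}(W'\mathbf 1)+h\mathbf 1\mathbf 1',\qquad N=W-h\mathbf 1\mathbf 1'.$$

By block inversion, the $E_t$-coordinates of $\tilde\beta$ are $-B_tu_{E_t}$, with

$$B_t=(2P)^{-1}N\{2Q-N'(2P)^{-1}N\}^{-1}N'.$$

The matrix in braces is positive definite and at most $2Q$. Hence $\operatorname{tr}B_t\ge\Gamma^2/4$, where $\Gamma=\|P^{-1/2}NQ^{-1/2}\|_F$.

Put $\omega=\mathbf 1'W\mathbf 1$. The entries of $P$ and $Q$ are nonnegative, so every zero-one matrix $\Xi$ satisfies

$$|\operatorname{tr}(N'\Xi)|\le\Gamma\{\operatorname{tr}(\Xi'P\Xi Q)\}^{1/2}\le\Gamma(\mathbf 1'P\mathbf 1\cdot\mathbf 1'Q\mathbf 1)^{1/2}=\Gamma(\omega+hk^2).$$

Let $x=hk^2/(\omega+hk^2)$. Taking $\Xi=\mathbf 1\mathbf 1'$ gives $\Gamma\ge1-2x$. Taking $\Xi$ to indicate the zero entries of $W$ gives $\Gamma\ge\phi_tx$. Whether $x\le1/3$ or $x>1/3$, we get $\Gamma\ge\phi_t/3$.

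By (4), the average of the $\phi_t$ is at least $1-r/(gk^2)\ge1/2$. Therefore $B_w=\operatorname{diag}(B_1,\dots,B_g)$ has trace at least $\sum_t\phi_t^2/36\ge g/144$. □

## Appendix B Proof of Proposition 2

Write $h$, $s_j$ and $w_{jl}$ for the hub, spoke and pair weights. The only consequence of sparsity that we use is that the number of ordered pairs $j\ne l$ with $w_{jl}=0$ is at least

$$(d-1)(d-2)-2r\ge\epsilon d^2-3d\ge\epsilon p^2/2. \tag{B1}$$

By continuity, we may therefore assume that all $s_j>0$.

Put $s=\sum_js_j$, $D_j=s_j+(10/9)\sum_{l\ne j}w_{jl}$ and $D=\operatorname{diag}(D_1,\dots,D_p)$. Then

$$M_w=\begin{pmatrix}\mu&b'\\b&H\end{pmatrix},\qquad \mu=2(h+s),\qquad b_j=h-s_j,\qquad H=N+h\mathbf 1\mathbf 1'.$$

Here $N$ has diagonal $D$ and off-diagonal entries $-w_{jl}$, so $0\preceq N\preceq2D$.

Let $v_j=(H^{-1})_{jj}$ and $G=\sum_{j\ge1}G_j$. From the definition of the responses, $G_0=\mu(M_w^{-1})_{00}-1$ and $G_j=(D_j+s_j)(M_w^{-1})_{jj}-1$ for $j\ge1$. Block inversion gives

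$$G_0\ge b'H^{-1}b/\mu\ge0,\qquad G\ge\sum_j(D_j+s_j)v_j-p. \tag{B2}$$

*Step 1: a bound for all weights.* Let $\nu_1\le\dots\le\nu_p$ be the eigenvalues of $D^{-1/2}HD^{-1/2}$. This matrix is a rank-one update of a positive semidefinite matrix with trace $p$, so interlacing gives $\sum_{j=2}^{p-1}\nu_j\le p$. Using $1/\nu\ge2-\nu$, we obtain

$$\sum_jD_jv_j=\sum_j\nu_j^{-1}\ge\nu_1^{-1}+p-4. \tag{B3}$$

In particular $G\ge-4$. The proposition follows at once if $pG_0>\kappa$ or $G>1$. From now on, assume that $pG_0\le\kappa$ and $G\le1$. Then (B2) and (B3) give $H\succeq D/5$.

*Step 2: the hub sets the scale.* We have

$$\operatorname{tr}D/5\le\mathbf 1'H\mathbf 1=(\operatorname{tr}D-s)/10+s+hp^2.$$

Hence $\operatorname{tr}D\le10(s+hp^2)$ and $\mathbf 1'H\mathbf 1\le2(s+hp^2)$. If $s\ge2ph$, then

$$G_0\ge\frac{(\mathbf 1'b)^2}{\mu\,\mathbf 1'H\mathbf 1}\ge\frac{s^2/4}{3s\cdot2ps}=\frac1{24p},$$

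which contradicts $pG_0\le\kappa$. Thus $s<2ph$, and

$$h>0,\qquad \operatorname{tr}D\le20p^2h,\qquad b'H^{-1}b\le\mu G_0\le6h\kappa. \tag{B4}$$

*Step 3: the omitted pairs.* Let $\Delta=D+hI$ be the diagonal of $H$, and put

$$T=\operatorname{tr}(H^{-1}\Delta)-p=\|H^{-1/2}(H-\Delta)\Delta^{-1/2}\|_F^2.$$

Let $\Xi$ indicate the ordered pairs $j\ne l$ with $w_{jl}=0$. On these pairs $H_{jl}=h$. By (B1) and the Cauchy–Schwarz inequality,

$$(\epsilon p^2h/2)^2\le[\operatorname{tr}\{(H-\Delta)\Xi\}]^2\le T\operatorname{tr}(\Xi H\Xi\Delta).$$

Each column $x$ of $\Xi$ satisfies $x'Hx\le2\operatorname{tr}D+hp^2\le41p^2h$, and $\operatorname{tr}\Delta\le21p^2h$. It follows that $T\ge\epsilon^2/(4\cdot41\cdot21)\ge\tau$.

*Step 4: comparing $G$ with $T$.* Since $D_j+s_j=\Delta_{jj}-b_j$, (B2) gives $G\ge T-b'v$. Put $a=h\sum_jv_j$. By (B3), $a\le T+4$. Also $D_jv_j\le5$, because $H\succeq D/5$. Therefore

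$$v'Hv\le2\sum_jD_jv_j^2+h\Big(\sum_jv_j\Big)^2\le\frac{10a+a^2}h\le\frac{(T+9)^2}h.$$

By (B4), $b'v\le(b'H^{-1}b\cdot v'Hv)^{1/2}\le\sqrt{6\kappa}\,(T+9)=\tau(T+9)/20$. As $T\ge\tau$ and $\tau\le1$, we conclude that $G\ge19T/20-9\tau/20\ge\tau/2$. □

## Appendix C Proof of the lower bounds in Theorem 1

*Adding an intercept.* Consider data $(Z_i,z_i)$ with two rows, for which every $\mathbf 1'A_i\mathbf 1$ is positive and rational. Both examples have this property. Choose positive integers $m_i$ proportional to $\mathbf 1'A_i\mathbf 1$. There are a common scalar $a>0$ and $n\times2$ matrices $O_i$ with orthonormal columns such that

$$a\,m_i^{-1/2}O_iZ_i\mathbf 1=V^{-1/2}\mathbf 1.$$

Replace subject $i$ by $m_i$ subjects with data $(X,y)=a\,m_i^{-1/2}V^{1/2}O_i(Z_i,z_i)$. Each has $X\mathbf 1=\mathbf 1$, so a linear reparametrization makes its first column an intercept.

The replacement multiplies $A$ and $S$ by $a^2$, and our criteria are invariant under reparametrization. A weighted fit to the new data equals the fit to the old data in which $w_i$ is the average weight of the copies of subject $i$. These average weights are admissible. Thus lower bounds for such two-row data apply to $\mathcal B$ and $\mathcal R$.

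*Bias for $d\le r\le d^2/32$.* Use Example 1 with $p=d$, and let $u$ be uniform on $\mathcal U$. The groups $u_{E_t}$ are independent, symmetric and internally exchangeable. Since $(\sum_{j\in E_t}u_j)^2=k$, we have $\mathbb Eu_ju_l=0$ for all $j\ne l$. By Proposition 1, the average over $u$ of $u'(\mathbb E\tilde\beta-\hat\beta)$ is $-\mathbb E\operatorname{tr}B_w\le-g/144$. For some $u$, the Cauchy–Schwarz inequality and (5) then give

$$\frac{\|\mathbb E\tilde\beta-\hat\beta\|_A}{S^{1/2}}\ge\frac{g/144}{(S\,u'A^{-1}u)^{1/2}}\ge\frac p{1440\,r}. \tag{C1}$$

*Bias for $d^2/32<r\le(1-\epsilon)d^2/2$.* Use Example 2, and suppose that a scheme has relative bias at most $b$ for all responses. Since $A$ is diagonal and $S\le6A_{jj}$ in set $j$, we have $|\mathbb EG_j|\le\sqrt6\,b$ for every $j$. Proposition 2 gives $\sqrt6\,bp(1+5/\kappa)\ge\tau/2$. Hence $b\ge c\epsilon^6/d\ge c\epsilon^6d/(32r)$.

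*Mean squared error.* Jensen's inequality gives $\mathcal R(r,K)\ge\mathcal B(r)^2$. It remains to prove that $\mathcal R(r,K)\ge d/(rK)$.

For each coordinate $j$, take $L$ subjects whose $Z_i$ has rows $e_j'$ and $0$. Let the first responses be independent random signs and the second responses be zero. Then $A=LI$ and $S\le Ld$. Given the $K$ weight vectors, the $j$th coordinate of $\bar\beta_K$ is a convex combination of some number $N_j$ of the signs, where $\sum_jN_j\le rK$. Its mean squared distance from the average of all $L$ signs is at least $1/N_j-1/L$.

Averaged over the signs, $\mathbb E\|\bar\beta_K-\hat\beta\|_A^2$ is therefore at least $Ld^2/(rK)-d$. The error vanishes when $S=0$, so $\mathcal R(r,K)\ge d/(rK)-1/L$. Now let $L\to\infty$. □

## Appendix D Proof of the upper bounds in Theorem 1

We begin with a lemma. Its proof adapts the barrier method of Batson et al (2012), in the randomized form of Lee and Sun (2015) that Chen and Price (2019) applied to regression. The matrix inequality alone is due to de Carli Silva et al (2016).

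**Lemma 1** *Let $B_1,\dots,B_N$ be nonzero positive semidefinite $q\times q$ matrices with sum $B$, and let $h_1,\dots,h_N$ lie in a Euclidean space. Let $0<\zeta\le1$, and let $T\ge6760\,q/\zeta^2$ be an integer. There is a $w\ge0$ with at most $T$ nonzero entries such that*

$$(1-\zeta)B\preceq\sum_iw_iB_i\preceq(1+\zeta)B,\qquad \Big\|\sum_i(w_i-1)h_i\Big\|\le\frac2{\sqrt T}\sum_i\|h_i\|.$$

*Proof* After restricting to the range of $B$, we may assume that $B=I$. Put $x=\zeta/13$, $a=40q/x$ and $\delta=(1+4x)/(1-4x)\le2$. Let $\pi_i\propto\|h_i\|$ be probabilities, taken uniform if all $h_i$ vanish. Starting from $M_0=0$, define

$$U_t=\{(a+t\delta)I-M_t\}^{-1},\qquad L_t=\{M_t+(a-t/\delta)I\}^{-1},\qquad \Phi_t=\operatorname{tr}(U_t+L_t).$$

At each step, draw $i$ with probability

$$\eta_i=\frac{\pi_i}2+\frac{\operatorname{tr}\{B_i(U_t+L_t)\}}{2\Phi_t}$$

and add $\Delta=B_i/\eta_i$ to $M_t$. Note that $\mathbb E\Delta=I$. Declare failure the first time that $\Phi_t>x/2$, and use $\eta_i=\pi_i/2+1/(2N)$ from then on.

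If $0\preceq P,Q\preceq xI$, then $(P-Q)^2\preceq2x(P+Q)$, and so

$$0\prec(I-P+Q)^{-1}\preceq I+(P-Q)+2(P-Q)^2\preceq I+(1+4x)P-(1-4x)Q.$$

Before failure, this applies with $P=U_t^{1/2}\Delta U_t^{1/2}$ and $Q=\delta U_t$, since both traces are at most $2\Phi_t\le x$. Thus $U_{t+1}\succ0$ and, conditionally on the past,

$$\mathbb E\operatorname{tr}U_{t+1}\le\operatorname{tr}U_t+\{1+4x-(1-4x)\delta\}\operatorname{tr}U_t^2=\operatorname{tr}U_t.$$

Taking $P=L_t/\delta$ and $Q=L_t^{1/2}\Delta L_t^{1/2}$ gives the same conclusions for $L_{t+1}$. So $\Phi_t$, stopped at failure, is a nonnegative supermartingale. Since $\Phi_0\le x/20$, failure has probability at most $1/10$.

Make $T$ draws, and let each draw of $i$ add $1/(T\eta_i)$ to $w_i$. Without failure, the eigenvalues of $\sum_iw_iB_i=M_T/T$ lie between $1/\delta-a/T$ and $\delta+a/T$. As $a/T\le x$, they lie within $13x=\zeta$ of one.

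Finally, $\sum_i(w_i-1)h_i$ is a sum of $T$ martingale differences. Since $\eta_i\ge\pi_i/2$, its second moment is at most $2(\sum_i\|h_i\|)^2/T$. By Markov's inequality, the second conclusion fails with probability at most $1/2$. Both conclusions therefore hold with positive probability. □

*Reduction by duality.* Discard subjects with $Z_i=0$, and reparametrize so that $A=I$. Stack the $Z_i$ and $z_i$ into $Z$ and $z$. Put $\Pi=I-ZZ'$, $W=\operatorname{diag}(w_iI_n)$ and $R_w=M_w^{-1}Z'W\Pi$. Then $\tilde\beta-\hat\beta=R_w\Pi z$ and $S=\|\Pi z\|^2$. The relative bias of a scheme is at most $\|\mathbb ER_w\|$, and

$$\mathbb E\|\bar\beta_K-\hat\beta\|_A^2/S\le\|\mathbb ER_w\|^2+\|\mathbb ER_w'R_w\|/K. \tag{D1}$$

Let $\mathcal W$ be the compact set of admissible $w$ with $I/2\preceq M_w\preceq2I$. Apply the minimax theorem on the convex hull of $\{(R_w,R_w'R_w):w\in\mathcal W\}$. For every $t>0$,

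$$\min_\nu\big\{t\|\mathbb E_\nu R_w\|+\|\mathbb E_\nu R_w'R_w\|\big\}=\max_{Y,\Sigma}\min_{w\in\mathcal W}\big\{t\operatorname{tr}(R_wY)+\operatorname{tr}(R_w\Sigma R_w')\big\}. \tag{D2}$$

Here $\nu$ ranges over distributions on $\mathcal W$, $Y$ over $mn\times d$ matrices with $\|Y\|_*\le1$, and $\Sigma$ over positive semidefinite matrices with $\operatorname{tr}\Sigma\le1$.

Fix $Y$ and $\Sigma$. We may assume that $Y=\Pi Y$. Put $F=\Pi\Sigma^{1/2}$, and use the subscript $i$ for the rows belonging to subject $i$. Define $c_i=\operatorname{tr}(Z_i'Y_i)$ and $h_i=Z_i'F_i$. Then

$$\sum_ic_i=0,\qquad \sum_ih_i=0,\qquad \sum_i\|h_i\|_F\le\sqrt d,\qquad \operatorname{tr}(R_w\Sigma R_w')=\Big\|M_w^{-1}\sum_iw_ih_i\Big\|_F^2.$$

*Part (a).* Let $Q$ have orthonormal columns spanning the range of $Y$. Then $(Z,Q)$ has at most $2d$ columns, and they are orthonormal. Let $B_i$ be block diagonal with blocks $(Z_i,Q_i)'(Z_i,Q_i)$ and $|c_i|$. Take $T=\lfloor r/2\rfloor$ and $\zeta^2=6760(2d+1)/T$. For $r\ge Cd$ we have $\zeta\le1/6$.

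Apply Lemma 1 separately to $J_+=\{i:c_i>0\}$ and $J_-=\{i:c_i\le0\}$. Multiply the weights on $J_\pm$ by a factor $a_\pm$ chosen so that $\sum_{J_\pm}w_ic_i=\sum_{J_\pm}c_i$. The last diagonal entry of the $B_i$ shows that we can take $a_\pm\in[(1+\zeta)^{-1},(1-\zeta)^{-1}]$. The combined weights satisfy

$$\operatorname{tr}(Z'WY)=0,\qquad \|M_w-I\|\le3\zeta,\qquad \|Z'WQ\|\le3\zeta.$$

Thus $w\in\mathcal W$, and

$$\operatorname{tr}(R_wY)=\operatorname{tr}\{(M_w^{-1}-I)Z'WQ\,Q'Y\}\le18\zeta^2.$$

Moreover $\|\sum_{J_\pm}h_i\|_F\le\|Z\|\|F\|_F\le1$, $a_\pm\le2$ and $|a_\pm-1|\le2\zeta$. The second conclusion of Lemma 1 now gives $\|\sum_iw_ih_i\|_F\le4\sqrt{d/T}+4\zeta$. Hence (D2) with $t=1$ is at most $Cd/r$. Together with (D1), this proves the upper bounds in (a).

*Part (b).* We round the weights while preserving linear constraints, following the idea of the cube method (Deville and Tillé, 2004). The use of spare dimensions to control the error is as in Bansal (2019).

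Put $\pi_i=(\|Z_i\|_F^2/d+\|F_i\|_F^2)/2$ and $\hat h_i=h_i/(\sqrt d\,\pi_i)$, so that $\sum_i\pi_i\le1$ and $\|\hat h_i\|_F\le1$. Let $T=\epsilon r/8$, write $x_i=T\pi_iw_i$, and start from $w=\mathbf 1$. With $\{x\}$ denoting the fractional part, define

$$H=\sum_ix_i\hat h_i,\qquad \Psi=\sum_i\{x_i\}(1-\{x_i\}).$$

Initially $H=0$ and $\Psi\le T$.

Suppose that the number $N$ of noninteger $x_i$ exceeds $(1-\epsilon/8)r$. Consider directions $v$, supported on these coordinates, that preserve $M_w$, $\sum_iw_ic_i$ and $\sum_ix_i$, and for which $\sum_iv_i\hat h_i$ is orthogonal to $H$. The number of constraints is

$$d(d+1)/2+3\le(1-3\epsilon/8)r,$$

because $d^2/2\le(1-\epsilon/2)r$ and $d/2+3\le\epsilon r/8$. These directions therefore form a space of dimension at least $\epsilon N/4$. The sum of $\|\sum_iv_i\hat h_i\|_F^2$ over an orthonormal basis of this space is at most $N$. So some unit direction has $\|\sum_iv_i\hat h_i\|_F^2\le4/\epsilon$.

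Choose its sign so that the derivative of $\Psi$ is nonpositive, and move until another $x_i$ becomes an integer. A step of length $s$ lowers $\Psi$ by at least $s^2$ and raises $\|H\|_F^2$ by at most $4s^2/\epsilon$. All $x_i$ remain nonnegative.

After finitely many steps, $N\le(1-\epsilon/8)r$ and $\|H\|_F^2\le4T/\epsilon$. At most $T$ of the $x_i$ are positive integers, so $w$ has at most $r$ nonzero entries. Furthermore,

$$M_w=I,\qquad \operatorname{tr}(R_wY)=0,\qquad \operatorname{tr}(R_w\Sigma R_w')=\frac d{T^2}\|H\|_F^2\le\frac{32d}{\epsilon^2r}.$$

Thus (D2) is at most $32d/(\epsilon^2r)$ for every $t$. Letting $t\to\infty$ and using compactness gives a scheme with $\mathbb ER_w=0$ and $\|\mathbb ER_w'R_w\|\le32d/(\epsilon^2r)$. Now apply (D1). □

## Appendix E Proof of Theorem 2

*The data.* Take $(Z_i,z_i)$ from Example 1, where $L$ is arbitrary. Let $O$ be an $n\times2$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1$. Fix numbers $s_i$, not all zero, with $\sum_is_i=0$. Define $\mathcal D^u$ by

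$$X_i=(\mathbf 1,OZ_i),\qquad y_i=s_i\mathbf 1+Oz_i.$$

The eigenvalues $\lambda_0=\sigma^2(1-\rho)$ and $\lambda_1=\sigma^2\{1+(n-1)\rho\}$ of $V$ range freely over $(0,\infty)^2$. Up to a constant,

$$-2\mathrm p_i=(n-1)\log\lambda_0+\log\lambda_1+\frac{\|z_i-Z_i\gamma\|^2}{\lambda_0}+\frac{n(s_i-\beta_1)^2}{\lambda_1}.$$

For every value of $\xi$, the slopes that maximize the weighted likelihood are the estimator (3) for Example 1. This is therefore $\tilde\gamma$, however $\xi$ is estimated, and $A$ and $S$ are as in (5). The full-data MLE is $\hat\beta=0$, $\hat\lambda_0=S/\{m(n-1)\}$ and $\hat\lambda_1=n\sum_is_i^2/m$, for every $u$.

For a subject of type $(a,b)$, $|a'u|$ does not depend on $u$. Changing $u$ can therefore change the sign of the slope part $(a'u)b/\hat\lambda_0$ of $\dot{\mathrm p}_i$, but it leaves the other parts unchanged. Since $\sum_is_i=0$ and $\sum_iZ_i'z_i=0$, the full-data Hessian is block diagonal in $\beta_1$, $\gamma$ and $\xi$. Its blocks are nonsingular and do not depend on $u$. Hence the gradient-based and A-optimal probabilities are the same for all $u$. The other two sets of probabilities depend only on the covariates.

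*Part (a).* This is (C1).

*Part (b).* Let $u$ be uniform on $\mathcal U$. We first show that every matrix $Q$ indexed by $E\times E$ satisfies

$$\mathbb E\,u'Qu=\operatorname{tr}Q,\qquad \operatorname{Var}(u'Qu)\le4\|Q\|_F^2. \tag{E1}$$

The mean follows from $\mathbb Eu_ju_l=0$ for $j\ne l$. Let $\mu_4$ be the mean of a product of four distinct coordinates in one group. Expanding $(\sum_{j\in E_t}u_j)^4=k^2$ gives

$$k^2=3k^2-2k+k(k-1)(k-2)(k-3)\mu_4,\qquad\text{so}\qquad \mu_4=-1\Big/\binom{k-2}2.$$

Two different products $u_ju_l$ with $j<l$ are uncorrelated unless their four indices are distinct and lie in one group. The covariance matrix of these products thus has unit diagonal and absolute off-diagonal row sums at most one, so its norm is at most two. Hence $\operatorname{Var}(u'Qu)\le2\sum_{j<l}(Q_{jl}+Q_{lj})^2$, which proves (E1).

Fix $w$, and put $x=\Lambda pg(k+1)/(3r)$. By (5), $\|B_wu\|^2\le\ell g(k+1)/3$. Thus $\|B_wu\|^2>x$ implies $\ell>\Lambda p/r$. There are two cases.

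Suppose that $\|B_w\|_F^2>2x$. By (E1), $\|B_wu\|^2$ has mean $\|B_w\|_F^2$ and variance at most $4\|B_w\|_F^4$. By Cantelli's inequality it exceeds half its mean with probability at least $1/17$. So $17P_u(\ell>\Lambda p/r)\ge1$.

Suppose instead that $\|B_w\|_F^2\le2x$. By (5), the event $t_u>-p/(2880r)$ implies $u'B_wu<g/288$. By Proposition 1, (E1), Chebyshev's inequality and (4), its probability is at most

$$8x(288/g)^2\le C\Lambda r/p^2.$$

In both cases the inequality in (b) holds with probabilities taken over $u$. The distribution of $w$ does not depend on $u$, so we may average over $w$ and then select a value of $u$ for which the inequality holds.

*Part (c).* Now $z_i=O'y_i$ is $\mathcal N(Z_i\gamma,\lambda_0I)$. In stacked notation, the mean of $\tilde\gamma$ over the weights is $(A^{-1}Z'+\Delta)z$ for a fixed matrix $\Delta$ with $\Delta Z=0$. By Jensen's inequality,

$$\mathbb E\|\bar\gamma_K-\gamma\|_A^2\ge\lambda_0\big(p+\|A^{1/2}\Delta\|_F^2\big),\qquad\text{while}\qquad \mathbb E\|\hat\gamma-\gamma\|_A^2=\lambda_0p.$$

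Write the stacked responses of Example 1 as $Yu$, where the columns of $Y$ outside $E$ are zero. The matrix $Y'Y$ equals $A/3$ on $E\times E$ and vanishes elsewhere, so $\|YA^{-1/2}\|_F^2=gk/3$. By Proposition 1, $\operatorname{tr}(\Delta Y)=-\mathbb E\operatorname{tr}B_w\le-g/144$. The Cauchy–Schwarz inequality and (4) give

$$\|A^{1/2}\Delta\|_F^2\ge\frac{3g}{144^2k}\ge\frac{c\,p^3}{r^2}.$$

This proves (c). □

## Appendix F Proof of Corollary 1

Take $\Lambda=p/\sqrt r\to\infty$ in Theorem 2(b). Both terms on the right tend to zero, which proves the first two assertions.

For the last assertion, consider sampling with replacement before any singular sample is redrawn. Note that $m\le Lpk$. Let $T_j$ be the total weight of the $Lk$ pair or filler subjects that involve coordinate $j$. Since $Z'Z\succeq aa'+bb'$ for a subject of type $(a,b)$, we have $M_w\succeq\operatorname{diag}(T_1,\dots,T_p)$.

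A sum $T$ of independent nonnegative variables, whose second moments add up to at most $v$, satisfies $P(T\le\mathbb ET-x)\le\exp\{-x^2/(2v)\}$ for $x>0$ (Maurer, 2003). Here $\mathbb ET_j=Lk$, and we may take $v=(Lk)^2p/(\alpha r)$. Thus $M_w\succeq(Lk/2)I$ with probability at least $1-p\exp\{-\alpha r/(8p)\}$, which tends to one.

The vector $G=\sum_iw_iZ_i'z_i$ has mean zero, and

$$\mathbb E\|G\|^2\le\frac m{\alpha r}\sum_i\|Z_i'z_i\|^2=\frac m{\alpha r}\,2Lgk^2\le\frac{3LpkS}{\alpha r}.$$

On the event above, (5) gives $\ell\le16\|G\|^2/(LkS)$, and this bound has mean at most $48p/(\alpha r)$. Hence $\ell=O_P(p/r)$ uniformly in $u$. Redrawing singular samples changes probabilities by $o(1)$. □
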